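# Automatic Wavelet Smoothing Within a Logarithm of the Minimax Oracle for General Distributions and Links

Claude

*Autonomous unpublished manuscript*

In Gaussian noise, wavelet thresholding comes within a factor of order $\log N$ of an oracle that knows the size of each wavelet coefficient. We prove a counterpart, in Hellinger loss, for independent observations from known one-parameter families that are continuous in the parameter and can be discretized into polynomially many parameter intervals. The wavelets are compactly supported, the dimension is fixed, and the family and link may vary with location. Our oracle is told that each coefficient lies between zero and $1+\varepsilon$ times its true value, and then uses a minimax estimator. One penalized likelihood estimator, with an explicit smoothing parameter, comes within $O(\varepsilon^{-2}\log N)$ of this oracle's risk plus one. The same estimator is within $O(\log^2N)$ of one plus the minimax risk on every solid class of coefficients. It runs in polynomial time. For concave log-likelihoods and polynomially bounded range and precision, a variant runs in time $O(N^{1+\gamma})$ for any fixed $\gamma>0$.

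**Key Words:** Dynamic programming; Hellinger loss; Hyperrectangle; Link function; Oracle inequality; Penalized likelihood; Universal rule.

## 1. INTRODUCTION

The optimality of Waveshrink follows from two facts about Gaussian noise. First, the universal threshold attains the ideal risk $\sum_p\min(\alpha_p^2,\sigma^2)$ up to a logarithm, where the $\alpha_p$ are the wavelet coefficients (Donoho and Johnstone 1994). Second, this ideal risk has the order of the minimax risk over the hyperrectangle with sides $|\alpha_p|$ (Donoho, Liu, and MacGibbon 1990). Together they give near minimaxity on every class that is stable under shrinking coefficients, with no need to calculate a rate (Donoho 1993).

Sardy, Antoniadis, and Tseng (2004) sought a systematic extension to other distributions, leaving the choice of wavelet and link to the user. They proposed an $l_1$-penalized likelihood, an algorithm, and a universal rule. They gave no risk bound, and asked how the bounds of Barron, Birgé, and Massart (1999) bear on their approach. The obstacle is that a general likelihood does not separate across wavelet coefficients, while the proofs of both Gaussian facts depend on that separation.

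Available guarantees cover parts of this program. Averkamp and Houdré (2005) treated additive noise under moment conditions. Brown, Cai, and Zhou (2010) obtained Besov rates in exponential families, with means bounded away from the boundary. For Poisson data, Reynaud-Bouret and Rivoirard (2010) proved an $L_2$ oracle inequality, and Ivanoff, Picard, and Rivoirard (2016) analyzed an $l_1$ penalty with the log link. Closest to our construction are the partitioning estimators of Donoho (1997) and Kolaczyk and Nowak (2004, 2005). The latter attain Besov rates, up to logarithms, with Haar functions or piecewise polynomials in regular models.

Model selection by tests and $\rho$-estimation gives much more general Hellinger bounds (Birgé 2007; Baraud, Birgé, and Sart 2017; Baraud and Chen 2020; Chen 2022). Those results do not provide a polynomial-time search over sets of wavelets, and their optimality is checked separately for particular classes and parameterizations. Compton and Li (2026) gave fast Hellinger estimators for the different problem of density estimation.

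This article establishes counterparts of both Gaussian facts, under the conditions of Section 2:

- A computable estimator attains the ideal risk of a piecewise wavelet approximation up to one logarithm. It needs no moment, Fisher information, or likelihood ratio bound.
- This ideal risk is at most a constant times one plus the minimax risk over a slightly enlarged hyperrectangle. The constant does not depend on the distributions, which need only be continuous in the parameter.

The second statement is the main contribution. We know of no earlier result giving simultaneous near minimaxity over all solid wavelet classes for general families, even without a restriction on computing time. Our penalty counts pieces, and we make no claim about the $l_1$-penalized estimator.

Section 2 defines the estimator and Section 3 computes it. Section 4 gives the smoothing parameter and the risk bounds. Section 5 treats examples, and Section 6 discusses limitations. The proofs are in the appendixes.

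## 2. PIECEWISE PENALIZED LIKELIHOOD ESTIMATOR

### 2.1 Wavelets

Let $X=\{0,\dots,2^J-1\}^d$ have $N\ge2$ sites, and let $|x-y|$ be the periodic maximum distance. A *cube of scale* $\ell$ is a dyadic cube of side $2^\ell$, so large scales are coarse. The signal is
$$\mu=\Phi\alpha=\sum_{p=1}^P\alpha_p\phi_p ,$$
where the wavelet $\phi_p$ has a scale $\ell_p\in\{0,\dots,J\}$. Put $V_0=\mathbb R^X$, and $V_\ell=\operatorname{span}\{\phi_p:\ell_p\ge\ell\}$ for $\ell\geq1$. We assume that there are integers $A,D\ge1$ with the following property.

**(W)** The support of $\phi_p$ has diameter at most $A2^{\ell_p}$. The restriction of $V_\ell$ to any cube of scale $\ell$ has dimension at most $D$.

For the usual periodic wavelet transform with filters of length $F$, give scale $\ell$ to the wavelets from step $\ell$ of the pyramid algorithm. Give the final scaling vectors the scale of the last step. Then $V_\ell$ lies in the span of the scaling vectors of step $\ell-1$, so $A=F$ and $D=(F+1)^d$ suffice. Orthogonality is not required: (W) also holds for biorthogonal wavelets and decimated frames with finite filters, and for unions of a fixed number of such systems.

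### 2.2 Distributions

The observations $s_x$, $x\in X$, are independent, with densities $q_x(\cdot\,;\mu_x)$ relative to $\sigma$-finite measures. The families $\{q_x(\cdot\,;\theta):\theta\in\mathbb R\}$ are known, and the link is part of their definition. A parameter restricted to a closed interval is extended to $\mathbb R$ by clipping. For example, the Poisson identity link has mean $\max(\theta,0)$. A missing observation corresponds to a family that does not depend on $\theta$.

**(Q)** For each $x$, the map $\theta\mapsto q_x(\cdot\,;\theta)$ is continuous in $L_1$. There is a known partition of $\mathbb R$ into at most $M$ intervals, within each of which $\|q_x(\cdot\,;\theta)-q_x(\cdot\,;\theta')\|_1\le N^{-2}$.

Fix a point in each interval, and let $[\theta]_x$ be the point that represents $\theta$. Only $\log M$ enters the risk. Table 1 gives some values.

*Table 1. Bounds on $M$. In the first three rows the link is any continuous monotone function.*

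| Distribution | Restriction | Bound on $M$ |
|---|---|---|
| Bernoulli | none | $2N^2+1$ |
| Poisson | mean in $[0,\tau]$ | $2\tau N^2+1$ |
| Exponential | rate in $[1/\tau,\tau]$ | $2N^2\log\tau+1$ |
| Location family whose density has total variation $v$ (Gaussian, Cauchy, uniform, …) | $\theta$ clipped to an interval of length $\tau$ | $v\tau N^2+1$ |

Let $\rho_x(\theta,\theta')=\int\{q_x(\cdot\,;\theta)q_x(\cdot\,;\theta')\}^{1/2}$ and $h_x^2=1-\rho_x$. The loss is
$$H^2(\mu,g)=\sum_{x\in X}h_x^2(\mu_x,g_x),$$
and $H_B^2$ denotes the sum over a subset $B$. We also use the larger loss $\bar H^2(\mu,g)=-\sum_x\log\rho_x(\mu_x,g_x)$.

### 2.3 The Estimator

Number the sites $0,\dots,N-1$ by a depth-first traversal of the dyadic tree. From now on an *interval* of sites refers to this order, so every cube is an interval.

For an interval $B$, let $\ell(B)$ be the scale of the smallest cube containing it, and let $W_B$ be the restriction of $V_{\ell(B)}$ to $B$. Then $\dim W_B\le D$, and $W_{\{x\}}=\mathbb R$. If $B'\subset B$, elements of $W_B$ restrict to elements of $W_{B'}$. For $g\in\mathbb R^X$, let $k(g)$ be the least number of intervals in a partition of $X$ with $g|_B\in W_B$ on each part.

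To save time we search over fewer intervals. Fix an integer $m\ge1$ and put $L=\lceil N^{1/m}\rceil$. A *segment* is a nonempty set
$$X\cap[uL^i,vL^i),\qquad 0\le i<m,\quad wL\le u<v\le(w+1)L,$$
with $i,u,v,w$ integers. Single sites are segments. Every interval is a disjoint union of at most $2m$ segments, as one sees by rounding its ends inward to multiples of $L,L^2,\dots$. Each site lies in at most $mL^2$ segments, so
$$\sum_{\text{segments }B}|B|\le4mN^{1+2/m}.\tag{2.1}$$
A similar exchange of time for a constant factor appears in sequential prediction (György, Linder, and Lugosi 2012).

Each segment carries the finite list
$$G_B=\{([g_x]_x)_{x\in B}:g\in W_B\}.$$
The estimate $\hat\mu$ solves
$$\min\Big\{-\sum_x\log q_x(s_x;g_x)+\lambda k\Big\}\tag{2.2}$$
over all $k$, all partitions of $X$ into $k$ segments, and all $g$ with $g|_B\in G_B$ on each segment. We write $\hat k$ for the selected number of segments.

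## 3. MAXIMIZING THE PENALIZED LIKELIHOOD

### 3.1 General Likelihoods

Rounding an element of $W_B$ depends on the signs of $n\le N(M-1)$ affine functions of at most $D$ variables. Such an arrangement has at most $\sum_{i\le D}2^i\binom ni\le(2n+1)^D$ faces. Hence
$$|G_B|\le(2NM)^D.\tag{3.1}$$
The faces can be listed in $(NM)^{O(D)}$ operations (Edelsbrunner, O'Rourke, and Seidel 1986).

*Outline of the algorithm.*

1. On each segment $B$, find the element $\hat g_B\in G_B$ with the largest likelihood.
2. On the vertices $0,\dots,N$, represent $B=[u,v)$ by an edge from $u$ to $v$ of length $\lambda-\sum_{x\in B}\log q_x(s_x;\hat g_{B,x})$.
3. Find a shortest path from $0$ to $N$ in this acyclic graph, and concatenate its fits.

This solves (2.2) exactly in $(NM)^{O(D)}$ operations, with no convexity assumption. We count real arithmetic operations and likelihood evaluations, and take bases of the local spaces in (W) as given. For the usual wavelet transform they come from the cascade algorithm.

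### 3.2 Concave Log-Likelihoods

Step 1 can be made much faster if (Q) is replaced by the following condition.

**(Q′)** Each family is continuous in $L_1$, and $\theta\mapsto\log q_x(s;\theta)\in[-\infty,\infty)$ is concave for every $s$. There are known numbers $T\ge\eta>0$ such that, for each $x$, we have $2\sum_p|\alpha_p\phi_p(x)|\le T$ and
$$\|q_x(\cdot\,;\theta\pm2\eta)-q_x(\cdot\,;\theta)\|_1\le N^{-2}\quad\text{whenever }|\theta|\le T\text{ and }h_x^2(\mu_x,\theta)\le\tfrac12 .$$

In this case put $M=\lceil3DT/\eta\rceil$. Examples are Poisson data with the identity or log link, Bernoulli data with the identity, logit, or probit link, and location families with a fixed log-concave density. In these examples $M$ can be taken polynomial in $N$ if the wavelets are orthonormal and the signal and the means have known polynomial bounds.

Here a likelihood evaluation also returns a supergradient of the log-likelihood or, if there is none, a side of $\theta$ on which the likelihood vanishes.

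**Proposition 1.** *Assume (W) and (Q′). There are nonrandom lists $G_B$ satisfying (3.1), and fits $\hat g_B\in G_B$, such that*
$$\prod_{x\in B}q_x(s_x;\hat g_{B,x})\ge\prod_{x\in B}\min_\pm q_x(s_x;g_x\pm2\eta)\tag{3.2}$$
*for all $g\in W_B$ with $\|g\|_\infty\le T$. For fixed $D$ and $m$, these fits and Steps 2 and 3 take $O\{N^{1+2/m}\log(NM)\}$ operations in total.*

Appendix A gives the proof. Under (Q′), $\hat\mu$ denotes the result of using these fits in Steps 2 and 3.

## 4. UNIVERSAL SMOOTHING PARAMETER AND RISK

For every family and link we take
$$\lambda=4\log\{2N^2(2NM)^D\}.\tag{4.1}$$
This has order $\log N$ when $M$ is polynomial in $N$.

For a set $\Theta$ of coefficient vectors, the minimax risk is
$$R(\Theta)=\inf_{\tilde\mu}\sup_{\beta\in\Theta}\mathrm E_\beta H^2(\Phi\beta,\tilde\mu).$$
The infimum is over all estimators, which may depend on $\Theta$ and need not be computable. The oracle's hyperrectangle is
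$$\Theta_\varepsilon(\alpha)=\{(c_p\alpha_p)_p:\ 0\le c_p\le1+\varepsilon\}.$$

**Theorem 1.** *Assume (W) and either (Q) or (Q′), and choose $\lambda$ by (4.1). There is a constant $C$, depending only on $d,A,D,m$, such that for $\mu=\Phi\alpha$ and every $0<\varepsilon\le1$,*
$$\mathrm EH^2(\mu,\hat\mu)\le C\lambda\,\varepsilon^{-2}\{1+R(\Theta_\varepsilon(\alpha))\},\tag{4.2}$$
$$\mathrm EH^2(\mu,\hat\mu)\le C\lambda\,\{1+R(\Theta_0(\alpha))\log N\},\tag{4.3}$$
$$\mathrm EH^2(\mu,\hat\mu)\le C\lambda\,\Big[1+\inf_\beta\{H^2(\mu,\Phi\beta)+\|\beta\|_0\}\Big].\tag{4.4}$$
*Here $\|\beta\|_0$ counts nonzero entries. Under (Q′), the last infimum is restricted to $\|\Phi\beta\|_\infty\le T$.*

Inequality (4.4) compares $\hat\mu$ with the best subset of wavelets. Inequalities (4.2) and (4.3) compare it with all estimators.

Call $\Theta$ *solid* if $\Theta_0(\alpha)\subset\Theta$ for each $\alpha\in\Theta$. Besov and Triebel bodies, weighted and weak $l_r$ balls, and sparsity classes are solid, as are their unions and intersections. Taking suprema in Theorem 1 gives the following.

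**Corollary 1.** *Under (W) and (Q), for every solid $\Theta$ and $0<\varepsilon\le1$,*
$$\sup_{\alpha\in\Theta}\mathrm E_\alpha H^2(\Phi\alpha,\hat\mu)\le C\lambda\min\Big[\varepsilon^{-2}\{1+R((1+\varepsilon)\Theta)\},\ 1+R(\Theta)\log N\Big].$$
*The same holds for the fast variant if (Q′) holds throughout $\Theta$ with the same $T$ and $\eta$.*

The proof of Theorem 1 passes through the piecewise ideal risk
$$S(\mu)=\inf_g\{H^2(\mu,g)+k(g)\}.$$
We first show that the estimator attains it.

**Proposition 2.** *Under the assumptions of Theorem 1, there is an event $\Omega$ with $\mathrm P(\Omega)\ge1-3/N$ such that*
$$\mathrm E\big[\{\bar H^2(\mu,\hat\mu)+\lambda\hat k/4\}1_\Omega\big]\le C_0m\lambda\{H^2(\mu,g)+k(g)\}$$
*for every $g\in\mathbb R^X$, with $\|g\|_\infty\le T$ in case (Q′). The constant $C_0$ is numerical. Consequently $\mathrm EH^2(\mu,\hat\mu)$ is at most the right side plus 3.*

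The usual analysis of penalized likelihood gives a Kullback–Leibler approximation term, which may be infinite here. We avoid it by giving each badly fitted observation its own segment in the comparison. Appendix B has the details.

We then show that the piecewise ideal risk bounds the oracle's risk from below.

**Theorem 2.** *Assume (W), and assume only that each family is continuous in $L_1$. There is a constant $C$, depending only on $d,A,D$, such that for every $\alpha$ and $0<\varepsilon\le1$,*
$$S(\Phi\alpha)\le C\varepsilon^{-2}\{1+R(\Theta_\varepsilon(\alpha))\},\tag{4.5}$$
$$S(\Phi\alpha)\le C\{1+R(\Theta_0(\alpha))\log N\}.\tag{4.6}$$
*Both bounds are met by approximants satisfying $|g_x|\le2\sum_p|\alpha_p\phi_p(x)|$. Moreover, $k(\Phi\beta)\le1+2(2A+1)^d\|\beta\|_0$ for every $\beta$.*

Theorem 1 follows at once from Proposition 2 and Theorem 2.

The difficulty in (4.5) is to obtain a lower bound from all scales together. Wavelets at different scales overlap, and changing a coarse coefficient may move the signal to values at which the distributions carry quite different information. Appendix C therefore combines perturbations on several concentric annuli so that they cancel exactly near the center. The combinations have disjoint supports, and each changes the law of the data by a fixed amount.

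The logarithm in (4.2) and (4.4) cannot be removed, as Appendix D shows by the classical argument.

**Proposition 3.** *Take $d=1$, the Haar basis, and standard Gaussian noise with the mean clipped to $[-1,1]$. For large $N=4^j$, every estimator has risk at least $(\log N)/256$ at some $\alpha$ with $\|\alpha\|_0=1$ and $R(\Theta_1(\alpha))\le1/8$.*

## 5. APPLICATIONS

The assumptions of Theorem 1 remain in force in this section.

*Regular families.* If the wavelets are orthonormal and $h_x^2(\theta,\theta')\le c(\theta-\theta')^2$, keeping the large coefficients in (4.4) gives
$$\mathrm EH^2(\mu,\hat\mu)\le C\lambda\Big\{1+\sum_p\min(1,c\alpha_p^2)\Big\}.$$
This covers Cauchy noise and Bernoulli data with unbounded logits. For Gaussian noise, $8\sigma^2\bar H^2$ is the squared error of the fitted means, so Proposition 2 recovers the order of the Donoho–Johnstone bound on $\Omega$.

*Nonregular families.* Suppose that $h_x^2(\theta,\theta')\le c|\theta-\theta'|^r$ with $0<r\le1$. By subadditivity of $t\mapsto t^r$,
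$$\mathrm EH^2(\mu,\hat\mu)\le C\lambda\Big\{1+\sum_p\min\Big(1,\ c\sum_x|\alpha_p\phi_p(x)|^r\Big)\Big\}.$$
The case $r=1$ includes uniform and one-sided exponential errors. It also includes the identity link for Poisson and Bernoulli data, with zero means allowed.

*Blurred images.* Let the mean be $\mathsf S\Phi\alpha$, where $\mathsf S$ is a point spread matrix of fixed integer radius $w$. The functions $\mathsf S\phi_p$ satisfy (W) with constants $A+2w$ and $(2w+1)^dD$. Theorem 1 thus covers this case of the extension that Sardy et al. (2004) suggested for gamma-ray images. The loss concerns the blurred means. Known exposures and masked pixels are absorbed in the $q_x$.

*Choice of link.* Suppose that the true model is one of $n_0$ candidates satisfying (Q), with common dominating measures. Pool their lists of densities on each segment, and add $4\log n_0$ to $\lambda$. Appendix B applies unchanged, so Theorem 1 bounds the Hellinger loss of the fitted densities in terms of an oracle that knows the true model.

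## 6. CONCLUSION

The near minimaxity of wavelet smoothing over solid classes does not require Gaussian noise or a likelihood that separates across coefficients. In Hellinger loss, the lower bound needs only the locality of the wavelets and the continuity of the distributions. A finite discretization then gives a computable estimator with a universal smoothing parameter.

There are limits to the result. The estimate is a rounded piecewise wavelet expansion and need not be sparse in the original basis. The constants grow quickly with the dimension, (4.1) is conservative, and we report no numerical experiments. Condition (W) with fixed $D$ excludes wavelet packets and fully undecimated transforms. A class cut down by a positivity constraint need not be solid, and Corollary 1 then compares with its solid hull under the clipped link. We have not determined whether $\varepsilon=0$ can be allowed with a single logarithm.

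## APPENDIXES

### A. CONCAVE SOLVER

Fix $B$ and an orthonormal basis of $W_B$. Let $g^a$ have coordinates $a$, so that $\|g^a\|_\infty\le\|a\|_2$. The function
$$F(a)=\sum_{x\in B}\min_\pm\log q_x(s_x;g_x^a\pm\eta)$$
is concave. By concavity, each summand is also the minimum of the log-likelihood over $[g_x^a-\eta,g_x^a+\eta]$.

Run the central-cut ellipsoid method (Grötschel, Lovász, and Schrijver 1988) on the ball $\|a\|_2\le2T\sqrt N$. At a center outside the ball, use a cut that retains the ball. At a center inside, use a supergradient or domain cut, which discards only points where $F$ is no larger than at the center. Stop at a maximizer, or when the volume is below that of a ball of radius $\eta$. This takes $O\{\log(NM)\}$ steps, each costing $O(|B|)$. Let $\hat a$ be the best center inside the ball.

If $g=g^{a_0}$ has $\|g\|_\infty\le T$, the ball of radius $\eta$ about $a_0$ lies in the initial ball. Either $\hat a$ is a maximizer or a point of this small ball was discarded. In both cases
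$$F(\hat a)\ge\inf_{\|a-a_0\|_2\le\eta}F(a)\ge\sum_{x\in B}\min_\pm\log q_x(s_x;g_x\pm2\eta).$$

Round each coordinate of $\hat a$ toward zero to a multiple of $\eta/D$. Every fitted value moves by at most $\eta$, so the resulting log-likelihood is at least $F(\hat a)$. This proves (3.2). The number of possible outputs is at most $(4DT\sqrt N/\eta+1)^D\le(2NM)^D$. The total cost follows from (2.1). ∎

### B. PROOF OF PROPOSITION 2

Put $\underline q_x(\cdot\,;\theta)=q_x(\cdot\,;[\theta]_x)$ under (Q), and $\underline q_x(\cdot\,;\theta)=\min_\pm q_x(\cdot\,;\theta\pm2\eta)$ under (Q′). In the second case all parameter values below lie in $[-T,T]$. With $\delta=2N^{-2}$, both cases have two properties:

- The likelihood of $\hat g_B$ is at least $\prod_{x\in B}\underline q_x(s_x;g_x)$ for $g\in W_B$.
- If $h_x^2(\mu_x,\theta)\le1/2$, then $\|\underline q_x(\cdot\,;\theta)-q_x(\cdot\,;\theta)\|_1\le\delta$.

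Write $p_x=q_x(\cdot\,;\mu_x)$, and let $\Omega$ be the event that $p_x(s_x)\le4\underline q_x(s_x;\mu_x)$ for all $x$. Where this inequality fails, $p_x\le\frac43(p_x-\underline q_x)$. Thus $\mathrm P(\Omega^c)\le\frac43N\delta\le3/N$.

*A random comparison partition.* Fix $g$. Put $r_x=\underline q_x(\cdot\,;g_x)$ and $h_x^2=h_x^2(\mu_x,g_x)$. Call $x$ *exceptional* if $h_x^2>1/2$ or $p_x(s_x)>4r_x(s_x)$. Let $n_e$ be the number of exceptional sites. Set $\xi_x=1$ at these sites, and $\xi_x=p_x(s_x)/r_x(s_x)$ elsewhere.

Suppose that $h_x^2\le1/2$. Then $\int(\sqrt{p_x}-\sqrt{r_x})^2\le4h_x^2+2\delta$. Since $p\le4(\sqrt p-\sqrt r)^2$ when $p>4r$,
$$\mathrm P(x\text{ is exceptional})\le16h_x^2+8\delta.\tag{B.1}$$
For $p\le4r$ and $r>0$, we have
$$p^2/r=2p-r+(p-r)^2/r\le2p-r+9(\sqrt p-\sqrt r)^2 .$$
For $p>4r$, we have $p\le2p-r$. Integrating, and using $\int r_x\ge1-\delta$, gives
$$\mathrm E\xi_x\le1+36h_x^2+19\delta.\tag{B.2}$$
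Both (B.1) and (B.2) hold trivially when $h_x^2>1/2$. By independence, Jensen's inequality, and $N\delta\le1$,
$$\mathrm En_e\le16H^2(\mu,g)+8,\qquad \mathrm E\log\Big(1+\prod_x\xi_x\Big)\le36H^2(\mu,g)+20.$$

Take a partition attaining $k(g)$, and make each exceptional site a singleton with value $\mu_x$. Split the remaining intervals into segments, keeping the values of $g$. This gives at most $2m\{k(g)+2n_e\}$ segments.

Let $p(s)$ be the true likelihood, and let $q_{g'}(s)$ be the likelihood of a vector $g'$. The selected path is no longer than the one just constructed. So on $\Omega$,
$$\log\{q_{\hat\mu}(s)/p(s)\}-\lambda\hat k\ge-\Delta,\tag{B.3}$$
where
$$\Delta=\log\Big(1+\prod_x\xi_x\Big)+n_e\log4+2m\lambda\{k(g)+2n_e\}.$$
Since $k(g)\ge1$ and $\lambda\ge1$, $\mathrm E\Delta$ is at most a numerical multiple of $m\lambda\{H^2(\mu,g)+k(g)\}$.

*From likelihood to loss.* We use the argument of Barron and Cover (1991), also employed by Kolaczyk and Nowak (2004). Put $K=N^2(2NM)^D$, so that $e^{\lambda/4}=2K$. There are at most $K^k$ candidates made of $k$ segments and one list entry on each. Define
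$$\Xi=\sum e^{-\lambda k/4}\,e^{\bar H^2(\mu,g')}\{q_{g'}(s)/p(s)\}^{1/2},$$
where the sum is over candidates $g'$ with $\bar H^2(\mu,g')<\infty$, and $k$ is the candidate's number of segments. Then $\mathrm E\Xi\le\sum_{k\ge1}2^{-k}=1$.

The omitted candidates have likelihood zero almost surely, so by (B.3) they are not selected on $\Omega$. Keeping only the term of $\hat\mu$ and using (B.3), we get
$$\bar H^2(\mu,\hat\mu)+\lambda\hat k/4\le\log\Xi+\Delta/2\le\Xi+\Delta/2\quad\text{on }\Omega.$$
Take expectations. The last assertion follows from $H^2\le\min(\bar H^2,N)$. ∎

### C. PROOF OF THEOREM 2

Write $\mu=\Phi\alpha$, $\mathcal F=\Phi\Theta_\varepsilon(\alpha)$, and $R=R(\Theta_\varepsilon(\alpha))$. Constants $C$ depend only on $d,A,D$. A wavelet *meets* a set if its support does. In Section C.1 we allow $\varepsilon=0$.

#### C.1 Disjoint Perturbations

We begin with a version of Assouad's (1983) argument.

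**Lemma 1.** *Let $u_1,\dots,u_n$ have disjoint supports, and suppose that $\mu-\sum_i\tau_iu_i\in\mathcal F$ for all $\tau\in[0,1]^n$. Then*
$$\sum_i\min\{1,H^2(\mu,\mu-u_i)\}\le64R.$$

*Proof.* By continuity, choose $\tau_i$ such that $H^2(\mu,\mu-\tau_iu_i)=c_i:=\min\{1/2,H^2(\mu,\mu-u_i)\}$. Subtract each $\tau_iu_i$ from $\mu$ independently with probability $1/2$.

Only the data on the support of $u_i$ depend on the $i$th choice. Their two possible laws have affinity $\rho\ge1-c_i\ge1/2$, so the minimum of their densities has integral at least $\rho^2/2\ge1/8$. For any estimate, the two losses on that support sum to at least $c_i/2$, by the triangle inequality. The Bayes risk there is therefore at least $c_i/32$. Sum over $i$. ∎

For a cube $I$ of scale $\ell$, let $I^+$ be the set of sites within distance $A2^\ell$ of $I$, and put
$$\mu^{(\ell)}=\sum_{\ell_p\ge\ell}\alpha_p\phi_p\in\mathcal F\cap V_\ell,\qquad e(I)=H_I^2(\mu,\mu^{(\ell)}).$$
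Let $v_I$ be the sum of the terms $\alpha_p\phi_p$ such that $\ell_p<\ell$ and $\phi_p$ meets $I$. These wavelets are supported in $I^+$, and $\mu-v_I=\mu^{(\ell)}$ on $I$. Lemma 1 gives
$$\sum_I\min\{1,e(I)\}\le64R\quad\text{for any family of cubes with disjoint }I^+.\tag{C.1}$$

Call $I$ *heavy* if $e(I)>1$. Single sites have $e(I)=0$. The cubes of one scale fall into at most $C$ families to which (C.1) applies. Hence the sum of $\min\{1,e(I)\}$ over all cubes is at most $CJR$. Starting from $X$, split heavy cubes until none remains, and use $\mu^{(\ell)}$ on each final cube of scale $\ell$. The number of pieces plus the error is at most $1+CJR$. With $\varepsilon=0$, this is (4.6).

For the assertion about $k(\Phi\beta)$, consider each $p$ with $\beta_p\ne0$. Cut $X$ at both ends of every cube of scale $\ell_p$ that $\phi_p$ meets. There are at most $(2A+1)^d$ such cubes. If $\phi_p$ meets one of the resulting intervals $B$, then $B$ lies in one of these cubes, so $\ell(B)\le\ell_p$. Thus $\Phi\beta|_B\in W_B$, as required.

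It remains to prove (4.5), so let $0<\varepsilon\le1$. It suffices to *cover* $X$ by intervals $B$, each with an approximant in $W_B$ that is the restriction of an element of $\mathcal F$. Such a cover can be trimmed to a partition without increasing the number of intervals or the sum of the errors. The stated bound on $|g_x|$ is then automatic.

#### C.2 Centers and Whitney Cubes

Examine the heavy cubes in order of increasing scale. Keep $I$ if $I^+$ is disjoint from the enlargements of the cubes already kept. Let $Z$ consist of one site from each kept cube and one arbitrary site. By (C.1),
$$1\le|Z|\le1+64R.\tag{C.2}$$
Every site of a heavy cube of scale $\ell$ is within $(2A+2)2^\ell$ of $Z$.

We organize $Z$ by nested nets, as in computational geometry (Har-Peled and Mendel 2006). Put $Z_0=Z$, and let $Z_\ell$ be a maximal subset of $Z_{\ell-1}$ with mutual distances at least $2^\ell$. Every point of $Z$ is within $2^{\ell+1}$ of $Z_\ell$.

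Set $\kappa=2A+6$. Let $U_\ell(z)$ be the union of the cubes of scale $\ell$ that meet $\{x:|x-z|\le\kappa2^\ell\}$. It consists of at most $(2\kappa+1)^d$ cubes and lies within distance $(\kappa+1)2^\ell$ of $z$. It increases with $\ell$, and $U_J(z)=X$. Put $U_\ell=\bigcup_{z\in Z_\ell}U_\ell(z)$.

For $\ell<J$, call the cubes of scale $\ell$ in $U_{\ell+1}\setminus U_\ell$ *Whitney cubes*. None is heavy, because a heavy cube of scale $\ell$ lies within $(2A+4)2^\ell$ of $Z_\ell$, and hence in $U_\ell$.

On a Whitney cube $I$ of scale $\ell$, the distance to $Z$ is between $(\kappa-2)2^\ell$ and $(2\kappa+2)2^\ell$. On $I^+$ it is between $\kappa2^\ell/2$ and $3\kappa2^\ell$. Two enlargements can therefore intersect only if their scales differ by at most two, and each intersects at most $C$ others. Coloring this intersection graph and applying (C.1) to each color gives
$$\sum_{I\text{ Whitney}}e(I)\le CR.\tag{C.3}$$

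A *pair* will mean $(z,\ell)$ with $z\in Z_\ell$ and $\ell<J$. Its *shell* is $Y_\ell(z)=U_{\ell+1}(z)\setminus U_\ell(z)$. Assign to the pair the Whitney cubes of scale $\ell$ in its shell, of which there are at most $C$. Since $Z_{\ell+1}\subset Z_\ell$, every Whitney cube is assigned to some pair. These cubes and the at most $C|Z|$ single sites of $U_0$ cover $X$.

By (C.3), this cover has small enough error. It may have as many as $CJ|Z|$ pieces, however, so we must merge shells.

#### C.3 Merging Shells

Call $(z,\ell)$ *isolated* if no other point of $Z_\ell$ is within $9\kappa2^\ell$ of $z$.

At most $C|Z|$ pairs are not isolated. To see this, let $z'$ be a second point within that distance. One of $z,z'$ belongs to the nets for the last time at a scale between $\ell$ and $\ell+\log_2(9\kappa)$. Given that point, there are at most $C$ choices of $\ell$. Since $Z_\ell$ is $2^\ell$-separated, there are then at most $C$ choices of the other point.

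A *stretch* is a maximal sequence of isolated pairs with the same center and consecutive scales. By the preceding count, there are at most $C|Z|$ stretches.

**Lemma 2.** *Let $(z,\ell)$ and $(z',\ell')$ be isolated, with $z\ne z'$ and $\ell\le\ell'$. If $|x-z|\le3\kappa2^\ell$ and $|x-z'|\le3\kappa2^{\ell'}$, then $\ell<\ell'$ and $|x-z'|<\kappa2^{\ell'}/2$.*

*Proof.* Some point of $Z_{\ell'}$ is within $2^{\ell'+1}$ of $z$. It is within $(6\kappa+2)2^{\ell'}$ of $z'$, so it equals $z'$ by isolation. Since $z'\in Z_\ell$, isolation of $(z,\ell)$ gives
$$9\kappa2^\ell<|z-z'|\le2^{\ell'+1}.$$
Hence $\ell<\ell'$ and $|x-z'|\le3\kappa2^\ell+2^{\ell'+1}<3\cdot2^{\ell'}$. Finally, $\kappa\ge8$. ∎

For scales $a\le b$ in one stretch, define the annulus
$$\Gamma_{a,b}(z)=\bigcup_{\ell=a}^bY_\ell(z)=U_{b+1}(z)\setminus U_a(z).$$
Call it *simple* if $H^2_{\Gamma_{a,b}(z)}(\mu,g)\le1$ for some $g\in\mathcal F\cap V_{b+1}$. An annulus is a disjoint union of at most $2(2\kappa+1)^d$ intervals, each inside a cube of scale $b+1$. A simple annulus can thus be covered by at most $C$ pieces with total error at most one.

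Process each stretch from fine to coarse. Starting at scale $a$, find the first $b$ for which $\Gamma_{a,b}(z)$ is not simple, and call that annulus a *failure*. Add to the cover the annulus $\Gamma_{a,b-1}(z)$, which is simple or empty, and the Whitney cubes assigned to $(z,b)$. Restart at $b+1$. If there is no such $b$, add the remaining simple annulus.

Complete the cover with the sites of $U_0$ and the Whitney cubes assigned to pairs that are not isolated. If $n_f$ is the total number of failures, (C.2) and (C.3) give
$$S(\mu)\le C(1+R+n_f).\tag{C.4}$$

#### C.4 Counting the Failures

Put $D'=(2\kappa+1)^dD$ and $\nu=\lceil D'(1+\varepsilon^{-2})\rceil$. In each stretch, retain the third failure, the sixth, and so on. Arrange those retained into groups of $\nu$ consecutive annuli, discarding an incomplete last group. If $n_g$ is the total number of groups, then
$$n_f\le3\nu(n_g+C|Z|).\tag{C.5}$$
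Two retained annuli with the same center, with scale ranges $[a,b]$ below $[a',b']$, satisfy
$$a'\ge b+3,\tag{C.6}$$
even if they belong to different stretches. We will construct one perturbation for each group and apply Lemma 1.

*Disjoint sets of coefficients.* For a retained annulus $\Gamma=\Gamma_{a,b}(z)$, put
$$E(\Gamma)=\{p:\ell_p\le b,\ \phi_p\text{ meets }\Gamma\},\qquad w_\Gamma=\sum_{p\in E(\Gamma)}\alpha_p\phi_p .$$
For $p\in E(\Gamma)$, choose $\ell\in[a,b]$ such that $\phi_p$ meets $Y_\ell(z)$, and put $\ell_*=\max(\ell,\ell_p)\in[a,b]$. Then $(z,\ell_*)$ is isolated, and by (W),
$$\operatorname{supp}\phi_p\subset\{x:|x-z|\le3\kappa2^{\ell_*}\}.\tag{C.7}$$

The sets $E(\Gamma)$ are pairwise disjoint. For annuli with the same center, (C.6) and (C.7) show that a wavelet indexed by the inner set cannot meet the outer annulus.

For different centers $z,z'$, suppose that $p$ belongs to both sets, with $\ell_*\le\ell_*'$. By (C.7), Lemma 2 applies at every point of the support of $\phi_p$. So $\ell_p\le\ell_*<\ell_*'$, and the support lies within $\kappa2^{\ell_*'}/2$ of $z'$. But $\ell_p<\ell_*'$ implies that $\phi_p$ meets $Y_{\ell_*'}(z')$, whose sites are farther than $\kappa2^{\ell_*'}$ from $z'$. This is a contradiction.

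*Cancellation near the center.* Consider a group $\Gamma_1,\dots,\Gamma_\nu$ with center $z$ and increasing scale ranges $[a_i,b_i]$. Let
$$U=\{x:|x-z|\le\kappa2^{a_1}/2\}.$$
A wavelet of scale below $a_1$ that meets one of these annuli vanishes on $U$, because $A\le\kappa/2$. Each $w_{\Gamma_i}$ therefore agrees on $U$ with an element of $V_{a_1}$. Since $U\subset U_{a_1}(z)$, these restrictions lie in a space of dimension at most $D'$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^\nu$ onto
$$\Big\{t:\sum_it_iw_{\Gamma_i}=0\text{ on }U\Big\}.$$
Its trace is at least $\nu-D'$, so $\Pi_{jj}\ge1-D'/\nu$ for some $j$. Let $t$ be the $j$th column of $\Pi$ divided by $\Pi_{jj}$. Then
$$t_j=1,\qquad\sum_{i\ne j}t_i^2=\frac1{\Pi_{jj}}-1\le\frac{D'}{\nu-D'}\le\varepsilon^2 .$$
The perturbation for this group is $u=\sum_it_iw_{\Gamma_i}$.

*The perturbations stay in $\mathcal F$.* For $\tau\in[0,1]$, subtracting $\tau u$ multiplies the coefficients in $E(\Gamma_i)$ by $1-\tau t_i\in[0,1+\varepsilon]$. Different groups use different coefficients, so they can be perturbed simultaneously.

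*Each perturbation is detectable.* In $\mu-u$, every wavelet of scale at most $b_j$ that meets $\Gamma_j$ has coefficient zero. Deleting all terms of scale at most $b_j$ from $\mu-u$ therefore leaves its values on $\Gamma_j$ unchanged, and gives an element of $\mathcal F\cap V_{b_j+1}$. Since $\Gamma_j$ is not simple,
$$H^2(\mu,\mu-u)>1 .$$

*The supports are disjoint.* By the cancellation and (C.7), $u$ is supported in
$$\{x:\kappa2^{a_1}/2<|x-z|\le3\kappa2^{b_\nu}\}.$$
For groups with the same center, these sets are disjoint by (C.6). Each site of such a set satisfies $\kappa2^\ell/2<|x-z|\le3\kappa2^\ell$ for some $\ell\in[a_1,b_\nu]$, and $(z,\ell)$ is isolated. Lemma 2 then gives disjointness for different centers.

Lemma 1 now yields $n_g\le64R$. By (C.2) and (C.5), $n_f\le C\varepsilon^{-2}(1+R)$. Substitution in (C.4) proves (4.5). ∎

### D. PROOF OF PROPOSITION 3

Take the $n=\sqrt N$ orthonormal Haar wavelets with supports of length $n$. Consider the signals $\omega\phi_p$, where $\omega^2=(\log n)/2$. For large $N$, clipping does not affect their hyperrectangles with $\varepsilon=1$.

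An oracle that knows $p$ can estimate the coefficient by $\sum_xs_x\phi_p(x)$. Since $h_x^2(\theta,\theta')\le(\theta-\theta')^2/8$, its risk is at most $1/8$.

Two of the signals are at squared distance
$$H^2=2n\{1-e^{-\omega^2/(8n)}\}\ge\omega^2/8 .$$
Each has Kullback–Leibler divergence $(\log n)/4$ from the zero signal. By Fano's inequality, for large $N$ every rule for identifying $p$ errs with probability at least $1/2$ at some $p$. Apply this to the rule that picks the signal nearest to a given estimate. The estimate has risk at least $\frac12\cdot\omega^2/32=(\log N)/256$ at that $p$. ∎
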